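\documentclass[notitlepage]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{condition}{Condition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Cm}{C_{\mathrm{maj}}}
\newcommand{\Cs}{C_{\mathrm{sd}}}
\newcommand{\pf}{\medskip\noindent\textbf{Proof.} }
\newcommand{\qed}{\ \textbf{Q.E.D.}\medskip}
\begin{document}

\title{Majority or Hierarchy?\\ The Most Transitive Way to Aggregate Incomplete Rankings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}\textbf{Abstract}\end{center}

This study asks which pairwise method of aggregating incomplete rankings comes closest to transitivity. Each individual evaluates each alternative independently with probability $p$ and ranks the evaluated alternatives uniformly at random. Among the rules satisfying independence of irrelevant alternatives and reversal symmetry, we minimize the probability that three alternatives form a cycle, with social ties broken by fair coins. If $1/2\le p<1$, serial dictatorship is optimal for every number of individuals, and no other optimal rule satisfies the Pareto criterion. If $p\le1/3$, Arrow's conclusion is reversed. No rule, however unequal, does better than majority rule does in the limit of a large electorate, and any rule approaching that value gives every individual vanishing power. For large electorates the first threshold is exact, and the second cannot be raised above $0.342$. The optimal values also bound rules designed for the realized assignment of alternatives to individuals, in the limit of many alternatives and a fixed electorate.

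\section{Introduction}

This study concerns a planner who must compare many alternatives with the help of individuals who each know only some of them. A funding agency is a typical case: every referee ranks the proposals within his or her competence. The planner would like each pair of proposals to be compared on the opinions of those who read both, and would like these comparisons to fit into one ranking.

Okumura (2024), building on Ando et al.\ (2003) and Ohbo et al.\ (2005), determines when this can be done. Join two alternatives if somebody evaluates both. A transitive and Paretian aggregation exists exactly when every cycle of this graph is evaluated in full by one individual, and independence can then be added at no cost. That study also asks how common such evaluability profiles are. The condition is very demanding, so the planner will usually have to accept some cycles. It is then natural to ask how many are unavoidable, and which rule produces the fewest.

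To answer this, we let each individual evaluate each alternative with probability $p$. The case $p=1/2$ corresponds to Okumura's count of evaluability profiles. Rankings are independent and uniform. We require independence of irrelevant alternatives and reversal symmetry, and we measure a rule by the probability that a triple is cyclic after ties are broken by fair coins. We impose no anonymity and no limit on anyone's power. With complete rankings the answer is Arrow's (1963): a dictator produces no cycles, and in this sense collective rationality favors concentrated power. We show that this conclusion depends on how much each individual knows.

First, for $1/2\le p<1$, the unique optimal Paretian rule is serial dictatorship, under which each pair is decided by the most senior individual who evaluates both. This holds for every electorate, and the probabilities may differ across individuals. Second, for $p\le1/3$, every rule has cycle probability at least
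\[
\Cm(p)=\frac14-\frac{3}{2\pi}\arcsin\frac p3 ,
\]
which is the limiting value of majority rule in large electorates. A rule can approach this value only if every individual's power vanishes. Thus the objective that selects a dictator under complete rankings now forces power to be dispersed. Third, in large electorates serial dictatorship is not optimal for any $p<1/2$, and majority rule is not optimal for any $p>0.342$. We do not determine the exact optimum for $1/3<p<1/2$. Fourth, when the electorate is fixed and the alternatives are numerous, a planner who designs the rule after seeing the evaluability profile faces the same optimal values as lower bounds.

The reason for the reversal is as follows. When expertise is narrow, a hierarchy usually hands the three pairs of a triple to three different people. Majority rule instead lets everyone who has seen the whole triple pull all three comparisons toward one order.

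The closest earlier results concern complete rankings. Guilbaud (1952) found the value $\Cm(1)$. Kalai (2002) introduced the Fourier formula that our Lemma 1 adapts, and Mossel (2012) and Keller (2012) showed that independent rules with few cycles are close to transitive ones. Mossel et al.\ (2010) proved that majority rule is asymptotically best among reversal-symmetric rules \emph{in which all influences are small}, and Mossel (2010) extended the underlying inequality to general product spaces. That extension gives our second bound, up to a small error, for low-influence rules. Our result removes the hypothesis and obtains the dispersion of power as a conclusion. This is possible only because the rankings are sufficiently incomplete.

Two other literatures are related. First, our two rules resemble the MinHash and SimHash sketches compared by Shrivastava and Li (2014). Bavarian et al.\ (2016) show that taking the first element is the best way for two parties to agree on an element of independent random sets, at every density. In our problem only a sign is chosen, and optimality ends at $1/2$. Second, O'Donnell and Wright (2012), Ivanisvili and Xie (2025) and Kamath et al.\ (2026) compare dictatorship and majority when one of two parties sees an erased copy of a string. Here both sides are erased, and a single dictator is never optimal. As for techniques, Lemma 2 is in the spirit of Kalai (2002) and Kindler and O'Donnell (2012), Lemma 3 is a version of standard monotone shifting, and Claim 2 uses the integral formula employed by Haagerup (1981) and, for three-point variables, by Havrilla and Tkocz (2020).

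\section{Model and technical results}

\subsection{Problems}

Let $A$ be a set of $m\ge3$ alternatives and $V=\{1,\dots,n\}$ a set of individuals. Individual $v$ evaluates a set $A_v\subseteq A$, and $\mathbf A=(A_v)_{v\in V}$ is the \textbf{evaluability profile}. Let $V(a)=\{v\mid a\in A_v\}$. The events $a\in A_v$ are independent and have probabilities $p_v\in(0,1)$. We write $q_v=1-p_v$, and drop the subscript when the probabilities are equal. Given $\mathbf A$, the individuals independently submit uniformly random linear orders on their sets. An individual with $|A_v|\le1$ submits nothing.

For distinct $a,b$, let $x^{ab}_v$ be $1$ if $v$ ranks $a$ above $b$, be $-1$ if $v$ ranks $b$ above $a$, and be $0$ if $v\notin V(a)\cap V(b)$.

\subsection{Rules and properties}

An \textbf{aggregating ranking function (ARF)} for $\mathbf A$ maps the submitted rankings to a complete binary relation on $A$. As in Fujiwara-Greve et al.\ (2023), we first let the evaluability profile be an input: a \textbf{rule} $f$ specifies an ARF for every $\mathbf A$. We write $f_{ab}=-f_{ba}\in\{1,0,-1\}$ according as $a$ is socially better than, indifferent to, or worse than $b$. A rule satisfies

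\begin{description}
\item \textbf{independence of irrelevant alternatives (IIA)} if $f_{ab}$ depends only on $V(a)$, $V(b)$ and $x^{ab}$;
\item \textbf{reversal symmetry (RS)} if reversing all submitted rankings changes the sign of every $f_{ab}$;
\item the \textbf{Pareto criterion (PC)} if $f_{ab}=1$ whenever $V(a)\cap V(b)$ is nonempty and all its members rank $a$ above $b$.
\end{description}

A rule is \textbf{admissible} if it satisfies IIA and RS. Some property like RS is needed. Without it, one could follow a fixed order unless the common evaluators unanimously object. This rule satisfies IIA and PC and has almost no cycles in a large electorate, but it almost always ignores the rankings.

The \textbf{cycle probability} $C(f)$ is the probability that a uniformly random triple is cyclic after social indifferences are broken by independent fair coins. The coins prevent a rule from avoiding cycles by refusing to decide. The \textbf{power} of $v$ is
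\[
B_v(f)=\E[f_{ab}\,x_v^{ab}\mid a,b\in A_v],
\]
where the pair $(a,b)$ is also uniformly random.

A \textbf{serial dictatorship} fixes an order on $V$ and sets $f_{ab}$ equal to the first nonzero $x_v^{ab}$, or to $0$ if there is none. \textbf{Majority rule} sets $f_{ab}=\sgn\sum_vx_v^{ab}$. Both are admissible and satisfy PC.

\subsection{Pairwise functions}

For $U\subseteq V$, let $x=(x_v)_{v\in U}$ have independent coordinates with laws $\mu_v(\pm1)=p_v/2$ and $\mu_v(0)=q_v$. A \textbf{pairwise function} on $U$ is an odd map $F:\{-1,0,1\}^U\to[-1,1]$. For $S\subseteq U$, write $x^S=\prod_{v\in S}x_v$ and
\[
F[S]=\E[F(x)x^S],\qquad \Phi(F)=\sum_S3^{-|S|}F[S]^2 .
\]
We abbreviate $F[\{v\}]$ to $F[v]$. By oddness, $F[S]=0$ when $|S|$ is even. If the pairs $(x_v,x'_v)$ are independent with laws $\mu_v(s)\mu_v(s')(1+r_vss')$, then expanding the product gives
\begin{equation}\label{corr}
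\E[F(x)F'(x')]=\sum_Sr^SF[S]F'[S].
\end{equation}
An admissible rule yields the pairwise functions $F^U_{ba}(x)=\E[f_{ba}\mid V(b)=U,\ x^{ba}=x]$.

\begin{lemma}
Every admissible rule satisfies $C(f)\ge\frac14-\frac34\E\,\Phi(F^{V(b)}_{ba})$, where $(b,a)$ is uniformly random. Equality holds if and only if no $F^U_{ba}[S]$ depends on $a$.
\end{lemma}

\pf Three signs $s_1,s_2,s_3$ are equal with indicator $(1+s_1s_2+s_2s_3+s_3s_1)/4$. Hence
\begin{equation}\label{cyc}
C(f)=\tfrac14-\tfrac34\E[f_{ba}f_{bc}]
\end{equation}
for uniformly random distinct $a,b,c$. Condition on $V(b)=U$. Each $v\in U$ evaluates $a$ and $c$ independently. If $v$ evaluates both, then $x^{ba}_v=x_v^{bc}$ with probability $2/3$. The sets $V(a)\setminus U$ and $V(c)\setminus U$ are independent of each other and of these opinions. Thus (\ref{corr}) applies with $r_v=1/3$, and the conditional expectation is $\sum_S3^{-|S|}F^U_{ba}[S]F^U_{bc}[S]$. Now use $yz\le(y^2+z^2)/2$.\qed

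When all $p_v=p$, put $X_v=x_v/\sqrt p$ and $Y_v=(x_v^2-p)/\sqrt{pq}$. The products $X^SY^T$ over disjoint $S,T\subseteq U$ form an orthonormal basis. Let $\hat F(S,T)$ be the coefficients of $F$. They vanish for even $|S|$, and $F[S]=p^{|S|/2}\hat F(S,\emptyset)$.

\begin{lemma}
Let $F$ be a pairwise function on $U$.
\begin{description}
\item[(i)] If all $p_v\ge1/2$ and $r_v=(2-p_v)/(3p_v)$, then
$3\sum_Sr^SF[S]^2\le1-\prod_{v\in U}q_v^2$.
If equality holds, then
\begin{equation}\label{tri}
F(x)F(x')+F(x')F(x'')+F(x'')F(x)=-1
\end{equation}
whenever $x+x'+x''=0$ and the three vectors are not all zero.
\item[(ii)] If all $p_v=p\le1/2$ and $\lambda=(1-2p)/(2q)$, then
$\sum_{S,T}2^{-|S|}\lambda^{|T|}\hat F(S,T)^2\le1/3$.
\end{description}
\end{lemma}

\pf The left side of (\ref{tri}) is always at least $-1$, and it is $0$ when all three vectors are zero. We average it over triples $(x_v,x'_v,x''_v)$ drawn independently across $v$.

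For (i), let the triple be $(0,0,0)$ with probability $q_v^2$, a random permutation of $(1,-1,0)$ with probability $3p_vq_v$, and a random nonconstant element of $\{\pm1\}^3$ with probability $p_v(2p_v-1)$. Any two entries equal $(0,0)$, $(1,0)$, $(1,1)$ and $(1,-1)$ with probabilities $q_v^2$, $p_vq_v/2$, $p_v(2p_v-1)/6$ and $p_v(1+p_v)/6$. This is the law $\mu_v(s)\mu_v(s')(1-r_vss')$. By (\ref{corr}) and oddness, the average is $-3\sum_Sr^SF[S]^2$. This gives the inequality. The equality statement follows because every triple with $x+x'+x''=0$ has positive probability.

For (ii), let the triple be a random permutation of $(1,-1,0)$ with probability $3p/2$, and $(0,0,0)$ otherwise. Each entry has law $\mu_v$, and $\E X_vX'_v=-1/2$, $\E Y_vY_v'=\lambda$, $\E X_vY'_v=0$. The average is therefore $-3$ times the stated sum.\qed

\begin{lemma}
For every pairwise function $F$ there is a nondecreasing pairwise function $F^*$ with $\Phi(F^*)\ge\Phi(F)$ and $F^*[v]\ge|F[v]|$ for all $v$.
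\end{lemma}

\pf Fix $v$. For each value of the other coordinates, $F$ is a function $\psi$ of $x_v$. Replace it by the function $\psi^*$ with the same mean that is obtained from the constant $-1$ by raising toward $1$ first the value at $1$, then the value at $0$, and then the value at $-1$. It is nondecreasing, and $\E[\psi^*x_v]\ge|\E[\psi x_v]|$. Under (\ref{corr}) with $r_v=1/3$,
\[
\E[\psi(x_v)\psi'(x'_v)]=\E\psi\,\E\psi'+\tfrac13\E[\psi x_v]\,\E[\psi'x_v],
\]
so $\Phi$ does not decrease. Since $\psi^*$ depends only on the mean of $\psi$, and does so monotonically and symmetrically, the replacement preserves oddness, monotonicity in any other coordinate, and $F[j]$ for $j\ne v$. Perform it once for each $v$.\qed

\section{Results}

We distinguish broad and narrow expertise by two conditions.

\begin{condition}
$1>p_1\ge p_2\ge\dots\ge p_n\ge1/2$.
\end{condition}

\begin{condition}
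There is $p\le1/3$ such that $p_v\le p$ for all $v$.
\end{condition}

First, we consider broad expertise.

\begin{theorem}
Under Condition 1, every admissible rule satisfies
\begin{equation}\label{sd}
C(f)\ge\frac14-\frac14\sum_{v=1}^np_v^3\prod_{j<v}(1-2p_j^2+p_j^3).
\end{equation}
An admissible rule satisfying PC attains this bound if and only if it is a serial dictatorship along whose order $p_v$ is nonincreasing.
\end{theorem}

\pf Let $F$ be a pairwise function on $U$, whose members we relabel $1,\dots,l$ in their order in $V$. Put $J_v=p_v/(2-p_v)=1/(3r_v)$, $J_{l+1}=0$, $\Gamma_k=\prod_{v\le k}q_v^2$, and
\[
y_v=3\sum_{\max S=v}r^SF[S]^2 .
\]
Lemma 2(i), applied to $\E[F\mid x_1,\dots,x_k]$, gives $y_1+\dots+y_k\le1-\Gamma_k$. Since every $r_j>1/3$, we have $3^{-|S|}\le J_vr^S$ when $\max S=v$, strictly if $|S|\ge2$. As $J_v$ is nonincreasing, summation by parts gives
\begin{equation}\label{abel}
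3\Phi(F)\le\sum_vJ_vy_v\le\sum_k(J_k-J_{k+1})(1-\Gamma_k)=\sum_vp_v^2\Gamma_{v-1}.
\end{equation}
Averaging over $U=V(b)$ and using Lemma 1 yields (\ref{sd}).

For a serial dictatorship, $F[v]=p_v\prod_{j\text{ before }v}q_j$, and $F[S]=0$ for $|S|\ge2$. Moving $v$ ahead of its immediate predecessor $j$ changes $\Phi$ by a positive multiple of $J_v-J_j$. Thus a serial dictatorship attains (\ref{abel}) exactly when $p_v$ is nonincreasing along its order. In particular, such a rule attains (\ref{sd}). For the converse, let $e_v$ denote the unit vectors.

\begin{claim}
If $F$ attains (\ref{abel}) and $F(e_v)=1$ for all $v$, then $F$ is a serial dictatorship on $U$.
\end{claim}

\pf Equality forces $F[S]=0$ for $|S|\ge2$, and it forces (\ref{tri}). The triple $(x,-x,0)$ shows that $|F(x)|=1$ for $x\ne0$. It also follows from (\ref{tri}) that $F(x)=F(x')=1$ implies $F(x+x')=1$ whenever $x+x'\in\{-1,0,1\}^U$. Hence $F$ is nondecreasing, and the relation $F(e_j-e_v)=1$ is a strict linear order on $U$. Relabel so that $F(e_j-e_v)=1$ for $j<v$.

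We show by downward induction on $v$ that $F(x)=F(x_1,\dots,x_v,0,\dots,0)$ whenever $(x_1,\dots,x_v)\ne0$. This is trivial for $v=l$. Suppose it holds for some $v\ge2$. Let $D_v\ge0$ be half the difference between the values of $F$ at $x_v=1$ and $x_v=-1$. For $z\in\{\pm1\}^U$, let $\E_z$ refer to independent coordinates with $x_j=z_j$ with probability $p_j$ and $x_j=0$ otherwise. This law has density $\prod_j(1+x_jz_j)$, so $\E_zF=\sum_jF[j]z_j$. Therefore $\E_zD_v=F[v]/p_v$ does not depend on $z$.

On the event $x_1=\dots=x_{v-1}=0$, whose probability does not depend on $z$, the induction hypothesis gives $D_v=1$. Off this event, if $z=(1,\dots,1)$, the value of $F$ at $x_v=-1$ is at least $F(e_j-e_v)=1$ for some $j<v$, so $D_v=0$. Hence $\E_zD_v$ equals the probability of the event for every $z$, and $D_v=0$ everywhere off the event. By monotonicity $F$ does not depend on $x_v$ there, which completes the induction.\qed

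Now let $f$ satisfy PC and attain (\ref{sd}). By Claim 1, each $F^U_{ba}$ is a serial dictatorship. Since its values at $x\ne0$ are $\pm1$, it coincides with $f_{ba}$ for every $V(a)$. Its coefficients determine its order, so by Lemma 1 the order depends only on $(b,U)$. Let $j,v\in U$ and take $V(b)=U$, $V(a)=\{j,v\}$. Since $f_{ab}=-f_{ba}$, the orders for $(b,U)$ and $(a,\{j,v\})$ rank $j$ and $v$ alike. This holds for every $a\neq b$, and $m\ge3$. Hence all the orders are restrictions of one order on $V$.\qed

With a common $p$, the cycle probability of serial dictatorship tends to
\[
\Cs(p)=\frac{1-p}{4-2p}
\]
as $n\to\infty$. The variables $x_v^{ba}$ and $x_v^{bc}$ have correlation $p/3$, and standard normal variables with correlation $r$ satisfy $\E[\sgn N\sgn N']=\frac2\pi\arcsin r$. By (\ref{cyc}) and the central limit theorem, the cycle probability of majority rule tends to $\Cm(p)$.

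Second, we consider narrow expertise. The following is our main result.

\begin{theorem}
Under Condition 2, every admissible rule satisfies $C(f)\ge\Cm(p)$, for every $n$. If moreover all $p_v$ equal $p$, then for every individual $v$,
\[
C(f)\ge\Cm(p)+\frac{p^4B_v(f)^6}{4000}.
\]
\end{theorem}

The proof uses two lemmas. The first collects elementary estimates.

\begin{lemma}
Let $0<p\le1/3$, $\theta\ge0$, $u=1-\cos\theta$ and $\varphi(\theta)=1-pu$. Define
\begin{align*}
\Omega(\theta)&=p\int_0^\theta(s\varphi(s)-\sin s)\,ds, &
\varepsilon(\theta)&=1-e^{-p\theta^2/2}(\varphi+p\theta\sin\theta+p^2\theta^2u),\\
d_0(\theta)&=e^{-p\theta^2/2}-\varphi, &
d_1(\theta)&=\theta e^{-p\theta^2/2}-\sin\theta,\\
d_2(\theta)&=qu-p\theta^2e^{-p\theta^2/2}.
\end{align*}
Then $\Omega$ is nondecreasing, and
\begin{gather*}
\varphi e^{p\theta^2/2}-1\ge\Omega\ge p(1-3p)\Big(\frac{\theta^4}{24}-\frac{\theta^6}{720}\Big)+p^2\Big(\frac{\theta^6}{360}-\frac{\theta^8}{10080}\Big),\\
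|d_0|\le\frac{p(1-3p)\theta^4}{24}+\frac{p^2\theta^6}{360},\qquad
|d_1|\le\frac{(1-3p)\theta^3}{6}+\frac{p\theta^5}{60},\\
|d_2|\le\min\Big\{\frac{\theta^2}2,\ \frac{(1-3p)\theta^2}{2}+\frac{p\theta^4}{12}\Big\},\qquad
0\le\varepsilon\le\min\Big\{1,\ \frac{p(1-3p)\theta^4}{8}+\frac{p^2\theta^6}{36}\Big\}.
\end{gather*}
\end{lemma}

\pf Write $\omega(\theta)=\theta\varphi-\sin\theta=(1-3p)(\theta-\sin\theta)+p\,\eta(\theta)$, where $\eta=2\theta+\theta\cos\theta-3\sin\theta$. The function $\eta$ vanishes at $0$ with its first two derivatives, and $\eta'''=\theta\sin\theta$. Hence $\theta^5/60-\theta^7/1260\le\eta\le\theta^5/60$, and $\eta\ge0$ on $[0,\pi]$. Beyond $\pi$ we have $\eta\ge\theta-3>0$. Thus $0\le\omega\le\bar\omega$, where $\bar\omega$ is the claimed bound for $|d_1|$. Since $(\varphi e^{p\theta^2/2})'=pe^{p\theta^2/2}\omega$, the statements on $\Omega$ and $d_0$ follow by integration.

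Next, $d_1=\omega+\theta d_0$. Because $\bar\omega(s)/s$ is increasing,
\[
0\le-\theta d_0=\theta p\int_0^\theta e^{p(s^2-\theta^2)/2}\omega(s)\,ds\le\bar\omega(\theta)\int_0^\theta ps\,e^{p(s^2-\theta^2)/2}ds\le\bar\omega(\theta).
\]
This bounds $d_1$.

Both terms of $d_2$ lie in $[0,\theta^2/2]$. Also, $d_2=(1-3p)u+p(2u-\theta^2e^{-p\theta^2/2})$. The last bracket is at least $2u-\theta^2\ge-\theta^4/12$. With $y=\theta^2/12$, it is at most $2u-\theta^2e^{-2y}\le\theta^2y$. This is clear for $y\ge1$, and for $y<1$ it follows from $2u\le\theta^2(1-y+y^2)$ and $e^{-2y}\ge(1-y)^2$.

Finally, $\varepsilon(0)=0$ and $\varepsilon'=p\theta u(1-3p+p^2\theta^2)e^{-p\theta^2/2}$. This gives $\varepsilon\geq0$ and the polynomial bound. We have $\varepsilon\le1$ because $\sin^2\theta\le4u\varphi$, so that $\varphi+z\sin\theta+z^2u\ge0$ for all real $z$.\qed

\begin{lemma}
If all $p_v=p\le1/3$, then every pairwise function satisfies, for every $v\in U$,
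\[
\Phi(F)\le\frac2\pi\arcsin\frac p3-\frac{p^3}{3000}\Big(\frac{F[v]}{p}\Big)^6 .
\]
\end{lemma}

The idea is that $\Phi$ is dominated by the linear part of $F$, which is largest for Gaussian sums. Subtracting a multiple of the inequality in Lemma 2(ii) makes the remaining terms concave, so that we may replace them by a tangent at majority rule. The resulting error is smaller than the loss in the linear part.

\pf By Lemma 3, we may assume that $F$ is nondecreasing. Put $\rho=p/3$, $t=\rho^2\le1/81$ and $\gamma=\sqrt{2/\pi}$. For an odd function $H$, let $H_k$ be its component of degree $k=|S|+2|T|$ in the basis $X^SY^T$. Only odd $k$ occur. Define
\[
\langle H,H'\rangle_r=\sum_kr^{k-1}\E[H_kH'_k],\qquad
Q(H,H')=\langle H,H'\rangle_\rho-4t\langle H,H'\rangle_{1/2}.
\]
With $b_k=\gamma^2((k-2)!!)^2/k!$ and $(-1)!!=1$, the arcsine series is
\[
\Psi(r):=\frac{2\arcsin r}{\pi r}=\sum_{k\text{ odd}}b_kr^{k-1}.
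\]
In particular $\Psi(1/2)=2/3$. Since $\Phi(F)\le\rho\langle F,F\rangle_\rho$, it suffices to prove
\begin{equation}\label{goal}
\langle F,F\rangle_\rho\le\Psi(\rho)-\frac{p^2}{1000}\Big(\frac{F[v]}p\Big)^6 .
\end{equation}
As $p\le1/3$, we have $\lambda\ge1/4$ in Lemma 2(ii), so $\langle F,F\rangle_{1/2}\le2/3$. Also $\rho^{k-1}\le4t\,2^{1-k}$ for $k\ge3$. Hence
\begin{equation}\label{basic}
\langle F,F\rangle_\rho\le\tfrac83t+Q(F,F),\qquad Q(H,H)\le(1-4t)\E H_1^2 .
\end{equation}
Let $\alpha=(\E F_1^2)^{1/2}\le1$. If $\alpha\le\gamma-t/25$, then (\ref{basic}) and $\Psi(\rho)\ge\gamma^2(1+t/6)$ give
\[
\langle F,F\rangle_\rho-\Psi(\rho)\le t\Big(\frac83-\frac{25}6\gamma^2-\frac{77}{81}\cdot\frac\gamma{25}\Big)\le-0.016\,t .
\]
This implies (\ref{goal}), because $|F[v]|\le p$. From now on we assume $\alpha>\gamma-t/25$.

Write $L=F_1/\alpha=\sum_vw_vx_v$, where $w_v=F[v]/(p\alpha)\ge0$. Then $p\sum_vw_v^2=1$ and $\E[FL]=\alpha$. Put $h=1-F\sgn L\in[0,2]$ and
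\begin{gather*}
\kappa=p(1-3p)\sum_vw_v^4,\qquad\sigma=p^2\sum_vw_v^6,\\
\delta_1=\gamma-\E|L|,\qquad\delta_2=\E[h|L|],\qquad\delta=\E[h\min\{|L|,1\}].
\end{gather*}
Thus $\gamma-\alpha=\delta_1+\delta_2<t/25<0.0005$.

\begin{claim}
$\delta_1\ge\gamma(0.0375\kappa+0.0068\sigma)$ and $(\gamma-\alpha)^2\le0.001\delta_1+0.1\delta$.
\end{claim}

\pf Let $\Delta(s)=\E\cos(sL)-e^{-s^2/2}=\prod_v\varphi(sw_v)-\prod_ve^{-ps^2w_v^2/2}$. Lemma 4 gives, for $s\geq0$,
\begin{equation}\label{Delta}
0\le e^{-s^2/2}\sum_v\Omega(sw_v)\le\Delta(s)\le\frac{\kappa s^4}{24}+\frac{\sigma s^6}{360}.
\end{equation}
The identity $|y|=\frac2\pi\int_0^\infty(1-\cos sy)s^{-2}ds$ gives $\delta_1=\frac2\pi\int_0^\infty\Delta(s)s^{-2}ds$. Put $\bar w_v=\min\{w_v,1\}$. Since $\Omega$ is nondecreasing, integrating its lower bound at $s\bar w_v$ yields
\[
\delta_1\ge\gamma\sum_v\Big[\frac{p(1-3p)\bar w_v^4}{24}\Big(1-\frac{\bar w_v^2}{10}\Big)+\frac{p^2\bar w_v^6}{120}\Big(1-\frac{5\bar w_v^2}{28}\Big)\Big].
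\]
If some $w_v>1$, this exceeds $0.0068\gamma p^2>t/25$, a contradiction. So all $w_v\le1$, and the first inequality follows.

Now $\E L^4=3+\kappa\le4$, so $\E|L|^3\le2$. By the Cauchy--Schwarz inequality, used twice,
\[
\delta_2^2\le\delta\,\E[h(|L|+L^2)]\le\delta\big(\delta_2+2\sqrt{\delta_2}\big)\le0.05\delta .
\]
The second inequality follows from $(\gamma-\alpha)^2\le2\delta_1^2+2\delta_2^2$.\qed

In particular, $\alpha\le\E|L|\le\gamma$. We next construct the point of tangency. Define real functions $P_k$ by
\[
g_\tau=\prod_v\Big(1+\ii\tau w_vx_v-\frac pq\tau^2w_v^2(x_v^2-p)\Big)=\sum_k(\ii\tau)^kP_k .
\]
Then $P_k$ is homogeneous of degree $k$ in the above sense, $P_1=L$, and
\[
\sum_kz^k\E P_k^2=\prod_v\Big(1+pw_v^2z+\frac{p^3}qw_v^4z^2\Big).
\]
Since $p^3/q\le p^2/2$, the product is coefficientwise at most $e^z$. Thus $\E P_k^2\le1/k!$. Let
\[
G=\gamma\sum_{k\text{ odd}}(-1)^{(k-1)/2}(k-2)!!\,P_k .
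\]
We have $\E G_k^2\le b_k$, with equality for $k=1$. The coefficients of $Q$ are nonpositive for $k\ge3$, so $Q(G,G)\ge Q^*:=\Psi(\rho)-\frac83t$. Expand $Q(F,F)$ around $G$ and apply (\ref{basic}) to $H=F-G$. This gives
\begin{equation}\label{tangent}
\langle F,F\rangle_\rho\le\Psi(\rho)+2\big(Q(F,G)-Q^*\big)+(\gamma-\alpha)^2 .
\end{equation}
Let $\nu$ be the signed measure $\mathcal N(0,t)-4t\,\mathcal N(0,1/4)$. The even moments of the normal law show that
\[
Q(F,G)=\gamma\int\frac{\E[F\operatorname{Im}g_\tau]}{\tau}\,d\nu(\tau).
\]
We compare $g_\tau$ with $e^{\ii\tau L+\tau^2/2}$. Accordingly, define the odd function
\[
\chi(y)=\gamma\int e^{\tau^2/2}\frac{\sin\tau y}\tau\,d\nu(\tau),\qquad
\chi'(y)=\frac{\gamma\,e^{-ty^2/(2-2t)}}{\sqrt{1-t}}-\frac{8\gamma t}{\sqrt3}e^{-y^2/6}.
\]

\begin{claim}
$\E[F\chi(L)]\le Q^*-0.7\delta_1-0.7\delta$.
\end{claim}

\pf We have $\chi'(y)\ge\gamma(1-8t/\sqrt3)e^{-y^2/160}$, so $\chi(y)\ge0.7\min\{y,1\}$ for $y\ge0$. Hence $\E[F\chi(L)]\le\E\chi(|L|)-0.7\delta$.

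Let $N$ be standard normal and $\chi_r(y)=r^{-1}\E\sgn(ry+\sqrt{1-r^2}N)$. Comparing derivatives shows $\chi=\chi_\rho-4t\chi_{1/2}$. The arcsine formula then gives $\E\chi(|N|)=Q^*$. By Fourier sine inversion of $\chi'$,
\[
Q^*-\E\chi(|L|)=\frac2\pi\int_0^\infty K(s)\frac{\Delta(s)}{s^2}\,ds,\qquad K(s)=s\int_0^\infty\chi'(y)\sin(sy)\,dy .
\]
For $\beta>0$,
\[
s\int_0^\infty e^{-\beta y^2/2}\sin(sy)\,dy=\frac s\beta\int_0^se^{(z^2-s^2)/(2\beta)}dz .
\]
This is at least $1-e^{-s^2/(2\beta)}$, as $s\ge z$. It is at most twice that amount, as $z^2\le sz$. Taking $\beta=t/(1-t)\le1/80$ and $\beta=1/3$, we obtain
\[
K(s)\ge\gamma(1-16t/\sqrt3)(1-e^{-40s^2})\ge0.706\,(1-e^{-40s^2}).
\]
By (\ref{Delta}) and Claim 2,
\[
\frac2\pi\int_0^\infty e^{-40s^2}\frac{\Delta(s)}{s^2}ds\le\gamma\Big(\frac\kappa{24\cdot80^{3/2}}+\frac\sigma{120\cdot80^{5/2}}\Big)\le0.002\delta_1 .
\]
Therefore $Q^*-\E\chi(|L|)\ge0.706\cdot0.998\,\delta_1\ge0.7\delta_1$.\qed

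\begin{claim}
$|Q(F,G)-\E[F\chi(L)]|\le0.6\delta_1+0.2\delta$.
\end{claim}

\pf Write $g_\tau=e^{\ii\tau L+\tau^2/2}Z$ and $\mathcal E(\tau)=\tau^{-1}\operatorname{Im}\E[Fe^{\ii\tau L}(Z-1)]$. The difference to be bounded is $\gamma\int e^{\tau^2/2}\mathcal E(\tau)\,d\nu(\tau)$. As $\mathcal E$ is even, fix $\tau>0$ and put $\theta_v=\tau w_v$. Then $Z=\prod_vz_v$, where the factors
\[
z_v=\Big(1+\ii\theta_vx_v-\frac pq\theta_v^2(x_v^2-p)\Big)e^{-\ii\theta_vx_v-p\theta_v^2/2}
\]
are independent. Direct computation gives $\E z_v=1-\varepsilon_v$ with $\varepsilon_v=\varepsilon(\theta_v)\in[0,1]$, and
\[
\E|z_v|^2=(1+p\theta_v^2+p^3\theta_v^4/q)e^{-p\theta_v^2}\le1 .
\]
So $z_v$ has variance at most $2\varepsilon_v$. By Lemma 4, $\bar\varepsilon:=\sum_v\varepsilon_v\le\kappa\tau^4/8+\sigma\tau^6/36$.

Expand $Z$ in products of the centered variables $z_v-\E z_v$, and let $Z'$ collect the products with at least two such factors. By orthogonality and $\E|z_v|^2\le1$, we have $\E|Z'|^2\le\sum_{j<v}4\varepsilon_j\varepsilon_v\le2\bar\varepsilon^2$. The expansion can be rearranged as
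\[
Z-1=-\zeta+Z'+\sum_v\Lambda_v(z_v-1),\qquad\Lambda_v=\prod_{j\ne v}(1-\varepsilon_j)\in[0,1].
\]
Here $\zeta$ is the probability that at least two of a family of independent events with probabilities $\varepsilon_v$ occur, so $0\le\zeta\le\bar\varepsilon/2$. Since $\E|\sin\tau L|\le\gamma\tau$, the first two terms contribute at most $\gamma\bar\varepsilon/2+\sqrt2\,\bar\varepsilon/\tau$ to $|\mathcal E(\tau)|$.

For the remaining terms, let $L_v=L-w_vx_v$. Let $F^+,F^0,F^-$ be the values of $F$ at $x_v=1,0,-1$, and put $D_v=(F^+-F^-)/2$ and $D'_v=(F^++F^-)/2-F^0$. Monotonicity gives $|D'_v|\le D_v$, and $\E D_v=\alpha w_v\le\gamma w_v$. With $d_0,d_1,d_2$ evaluated at $\theta_v$,
\[
e^{\ii\tau L}(z_v-1)=e^{\ii\tau L_v}\Big(d_0+\ii d_1x_v+\frac{d_2}q(x_v^2-p)\Big).
\]
Consequently,
\[
\operatorname{Im}\E[Fe^{\ii\tau L}(z_v-1)]=d_0\E[F\sin\tau L_v]+pd_1\E[D_v\cos\tau L_v]+pd_2\E[D'_v\sin\tau L_v].
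\]
In absolute value, the first expectation on the right is at most $\tau\E|L_v|\le\tau\E|L|\le\gamma\tau$, and the second is at most $\gamma w_v$. For the third, we use
\[
|\sin\tau L_v|\le\tau w_v+(1+\tau)\min\{(|L_v|-w_v)_+,1\}.
\]
If $L_v>w_v$, then at $x_v=-1$ we have $|L|=L_v-w_v$ and $h=1-F^-\ge2D_v$. If $L_v<-w_v$, the same holds symmetrically at $x_v=1$. Each of these two values of $x_v$ has probability $p/2$. Hence $\E[D_v\min\{(|L_v|-w_v)_+,1\}]\le\delta/p$, and the third expectation is at most $\gamma\tau w_v^2+(1+\tau)\delta/p$ in absolute value.

Now sum over $v$ using Lemma 4. In the term containing $\delta$, use $\sum_v|d_2(\theta_v)|\le\tau^2/(2p)$. We obtain
\begin{multline*}
|\mathcal E(\tau)|\le\kappa\Big[\gamma\Big(\frac{2\tau^2}3+\frac{5\tau^4}{48}\Big)+\frac{\sqrt2\,\tau^3}8\Big]\\
+\sigma\Big[\gamma\Big(\frac{\tau^4}{10}+\frac{\tau^6}{60}\Big)+\frac{\sqrt2\,\tau^5}{36}\Big]+\delta\,\frac{\tau+\tau^2}{2p}.
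\end{multline*}
Let $I_k=\int|\tau|^ke^{\tau^2/2}d|\nu|$. Gaussian integration gives
\[
I_k\le\Big(\rho^k(1-t)^{-(k+1)/2}+8t\cdot3^{-(k+1)/2}\Big)\E|N|^k .
\]
Since $\rho\le1/9$, this yields $I_1\le1.05\rho$ and
\[
I_2\le2.56t,\quad I_3\le1.61t,\quad I_4\le1.58t,\quad I_5\le1.91t,\quad I_6\le2.57t .
\]
The difference is therefore at most
\[
\gamma t(1.78\kappa+0.24\sigma)+0.2\delta\le\gamma(0.022\kappa+0.003\sigma)+0.2\delta ,
\]
which is at most $0.6\delta_1+0.2\delta$ by Claim 2.\qed

Inserting Claims 2--4 into (\ref{tangent}), we obtain
\[
\langle F,F\rangle_\rho\le\Psi(\rho)-0.199\delta_1-0.9\delta\le\Psi(\rho)-\sigma/1000 .
\]
Since $\sigma\ge p^2w_v^6\ge p^2(F[v]/p)^6$, this proves (\ref{goal}).\qed

\noindent\textbf{Proof of Theorem 2.} Let $F$ be a pairwise function for the probabilities $p_v\le p$. Given an input for the common probability $p$, keep each coordinate independently with probability $p_v/p$ and set it to zero otherwise. Let $\tilde F$ be the expected value of $F$ at the result. Then $\tilde F[S]=F[S]$ for all $S$, where each side is computed under its own law. By Lemma 5, $\Phi(F)\le\frac2\pi\arcsin\frac p3$, and Lemma 1 gives the first statement.

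If all $p_v=p$, then $B_v(f)$ is the mean of $F^U_{ba}[v]/p$ conditional on $v\in U$, an event of probability $p$. The second statement follows from Lemma 1, Lemma 5 and Jensen's inequality.\qed

\begin{corollary}
Fix a common $p\le1/3$. The infimum of $C(f)$ over all $n$ and all admissible rules is $\Cm(p)$, and majority rule approaches it as $n\to\infty$. Along any sequence of admissible rules approaching it, $\max_v|B_v(f)|\to0$.
\end{corollary}

Third, we examine how far the two conditions can be relaxed. Let $p^*=(27-3\sqrt{73})/4\approx0.342$.

\begin{theorem}
Suppose that all $p_v$ equal $p$.
\begin{description}
\item[(i)] If $p<1/2$, there are admissible rules $f^n$ satisfying PC with $\limsup_nC(f^n)<\Cs(p)$.
\item[(ii)] If $p>p^*$, there are admissible rules $f^n$ satisfying PC with $\lim_nC(f^n)<\Cm(p)$.
\item[(iii)] If $p\le1/2$, every admissible rule has $C(f)\ge1/4-p/6>\Cm(p)-0.004$.
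\end{description}
\end{theorem}

\pf (i) Since $q/p>1$, we can choose $k$ with $q+\dots+q^{k-1}>1$. Modify serial dictatorship so that individual $1$ is overruled whenever $2,\dots,k$ all express the opposite opinion. Equality holds in Lemma 1 for both rules, and their pairwise functions $F$ and $F'$ differ only if $U\supseteq\{1,\dots,k\}$. In that case $F'[v]-F[v]$ is $-4(p/2)^k$ for $v=1$, is $4(p/2)^k$ for $2\le v\le k$, and is zero otherwise. By convexity of $\Phi$,
\[
\Phi(F')-\Phi(F)\ge\tfrac83p\,(p/2)^k(q+\dots+q^{k-1}-1)>0 .
\]
Neither this gain nor the probability of the case depends on $n$.

(ii) Use weighted majority with weight $sp\sqrt n$ for individual $1$ and weight $1$ for the others. Let $N,N'$ be standard normal with correlation $\rho=p/3$, and put $H(y,z)=\E[\sgn(N+y)\sgn(N'+z)]$. By the central limit theorem,
\[
\E[f_{ba}f_{bc}]\to qH(0,0)+p\,\E H(sx_1,sx_1'),
\]
where $(x_1,x'_1)$ has the law in (\ref{corr}) with $r_1=1/3$. A centered normal pair $(\xi,\xi')$ with the same covariances has $\E H(s\xi,s\xi')=H(0,0)$. The moments of $(x_1,x_1')$ of orders $(4,0)$, $(3,1)$ and $(2,2)$ exceed those of $(\xi,\xi')$ by $p(1-3p)$, $\rho p(1-3p)$ and $-2p^2\rho^2$. At the origin, with $M=\frac2\pi(1-\rho^2)^{-3/2}$,
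\[
H_{yyyy}=M\rho(3-2\rho^2),\qquad H_{yyyz}=-M,\qquad H_{yyzz}=M\rho .
\]
Taylor's formula gives
\[
\E H(sx_1,sx'_1)-H(0,0)=-\frac{Mp\rho}{12}\Big(1-3p+\frac{2p^2}9\Big)s^4+O(s^6).
\]
For $p>p^*$ this is positive when $s>0$ is small. The result follows from (\ref{cyc}).

(iii) Lemma 2(ii) gives $\Phi(F)\le\frac{2p}3\sum_S2^{-|S|}\hat F(S,\emptyset)^2\le2p/9$. Apply Lemma 1, and note that $\Cm(p)\le1/4-p/(2\pi)$.\qed

\section{Proportions of evaluability profiles}

In Okumura (2024), the planner knows $\mathbf A$ and may design the ARF for it. This is more freedom than our IIA allows, since the method used for a pair may then depend on who evaluates the other alternatives. For a fixed $\mathbf A$, let $C^*(\mathbf A)$ be the least expected proportion of cyclic triples over all ARFs in which each $f_{ab}$ is an arbitrary odd function of $x^{ab}$. Ties are again broken by fair coins.

\begin{theorem}
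Fix $n$ and $(p_v)$, draw $\mathbf A$ at random, and let $m\to\infty$. Under Condition 1, $C^*(\mathbf A)$ converges in probability to the right side of (\ref{sd}). Under Condition 2, for every $\epsilon>0$, the probability that $C^*(\mathbf A)\ge\Cm(p)-\epsilon$ tends to one.
\end{theorem}

\pf Fix $b$ and let $U=V(b)$. Consider the empirical distribution of $V(a)\cap U$ over $a\ne b$, and its $\ell^1$ distance from the law of the support of $x$. Let $\eta$ be the largest such distance over $b$. By the law of large numbers, $\eta\to0$ in probability.

Generate the rankings from independent utilities uniform on $[-1,1]$, and let $y_v$ be the utility of $b$ for $v\in U$. Given $y$, the signs $x_v^{ba}$ for $v\in V(a)\cap U$ have means $y_v$ and are independent across both $v$ and $a$. Put $h_a(y)=\E[f_{ba}\mid y]$, and let $\bar h$ be its average over $a\neq b$. The average of $\E[f_{ba}f_{bc}]=\E[h_ah_c]$ over distinct $a,c$ is at most $\E\bar h^2$.

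Let $F(x)$ be the average of $f_{ba}(x)$ over those $a$ for which $V(a)\cap U$ is the support of $x$, and zero if there are none. This is a pairwise function. For every $y$, the value $\bar h(y)$ is within $\eta$ of
\[
\E\Big[F(x)\prod_v(1+x_vy_v)\Big]=\sum_SF[S]y^S .
\]
Since $\E y_v^2=1/3$, we get $\E\bar h^2\le\Phi(F)+2\eta$, whatever the ARF. Now bound $\Phi(F)$ as in Theorem 1 or Theorem 2, average over $b$, and use (\ref{cyc}). This gives both lower bounds.

Under serial dictatorship, the probability that a triple is cyclic is a fixed function of $V(a),V(b),V(c)$. Its average over triples converges to the right side of (\ref{sd}) by the law of large numbers, which gives the matching upper bound.\qed

When $p=1/2$, all evaluability profiles are equally likely. Thus we have the following.

\begin{corollary}
Fix $n$ and $\epsilon>0$. As $m\to\infty$, the proportion of evaluability profiles with
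\[
\Big|C^*(\mathbf A)-\frac16-\frac1{12}\Big(\frac58\Big)^n\Big|<\epsilon
\]
tends to one.
\end{corollary}

Excluding the profiles with some $|A_v|\le1$, as Okumura does, leaves this limit unchanged. For almost every large profile, then, the best independent and reversal-symmetric ARF leaves more than one sixth of the triples cyclic in expectation, and serial dictatorship is asymptotically best.

Table 1 compares the two rules in large electorates. Deciding every pair by a coin would give $1/4$. For small $p$ both rules are near this value, but the improvement achieved by majority rule is about $4/\pi$ times that achieved by serial dictatorship.

\begin{center}
\begin{tabular}{|c|c|c|c|c|c|c|}
\hline
$p$ & 0.1 & 0.2 & 1/3 & 0.4 & 1/2 & 0.8\\ \hline
$\Cm(p)$ & \textbf{0.2341} & \textbf{0.2181} & \textbf{0.1968} & 0.1861 & 0.1700 & 0.1211\\ \hline
$\Cs(p)$ & 0.2368 & 0.2222 & 0.2000 & 0.1875 & \textbf{0.1667} & \textbf{0.0833}\\ \hline
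\end{tabular}

\smallskip
\textbf{Table 1:} Limiting cycle probabilities, with optimal values in bold
\end{center}

\section{Concluding Remarks}

Arrow's theorem is often read as a conflict between collective rationality and the sharing of power. In the model studied here, the conflict persists as long as each individual evaluates each alternative with probability at least one half. It disappears in large electorates when that probability is at most one third. A planner who cares only about avoiding cycles must then spread power widely, and can do no better than to count votes.

Two questions remain. The first concerns $1/3<p<1/2$. We conjecture that majority rule stays asymptotically optimal up to $p^*$. Between $p^*$ and $1/2$ neither simple rule is optimal, and we do not know which rule is. The second concerns correlation. We have assumed independent expertise and impartial rankings, whereas referees cluster by field and tend to agree on quality. It would be useful to know how these features move the two thresholds.

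\section*{Reference}

\begin{description}
\item Ando, K., Ohara, A., Yamamoto, Y. 2003. Impossibility theorems on mutual evaluation (in Japanese). Journal of the Operations Research Society of Japan 46, 523--532.
\item Arrow, K.J. 1963. Social Choice and Individual Values, 2nd Edition. Wiley, New York.
\item Bavarian, M., Ghazi, B., Haramaty, E., Kamath, P., Rivest, R.L., Sudan, M. 2016. The optimality of correlated sampling. arXiv:1612.01041.
\item Fujiwara-Greve, T., Kawada, Y., Nakamura, Y., Okamoto, N. 2023. Accountable voting. SSRN 4406802.
\item Guilbaud, G.T. 1952. Les th\'eories de l'int\'er\^et g\'en\'eral et le probl\`eme logique de l'agr\'egation. \'Economie Appliqu\'ee 5, 501--584.
\item Haagerup, U. 1981. The best constants in the Khintchine inequality. Studia Mathematica 70, 231--283.
\item Havrilla, A., Tkocz, T. 2020. Sharp Khinchin-type inequalities for symmetric discrete uniform random variables. arXiv:1912.13345.
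\item Ivanisvili, P., Xie, X. 2025. Counterexample to majority optimality in NICD with erasures. arXiv:2510.20013.
\item Kalai, G. 2002. A Fourier-theoretic perspective on the Condorcet paradox and Arrow's theorem. Advances in Applied Mathematics 29, 412--426.
\item Kamath, P., Kumar, R., Manurangsi, P. 2026. When majority fails: Tight bounds for correlation distillation conjectures. arXiv:2604.06590.
\item Keller, N. 2012. A tight quantitative version of Arrow's impossibility theorem. Journal of the European Mathematical Society 14, 1331--1355.
\item Kindler, G., O'Donnell, R. 2012. Gaussian noise sensitivity and Fourier tails. Proceedings of the 27th IEEE Conference on Computational Complexity, 137--147.
\item Mossel, E. 2010. Gaussian bounds for noise correlation of functions. Geometric and Functional Analysis 19, 1713--1756.
\item Mossel, E. 2012. A quantitative Arrow theorem. Probability Theory and Related Fields 154, 49--88.
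\item Mossel, E., O'Donnell, R., Oleszkiewicz, K. 2010. Noise stability of functions with low influences: Invariance and optimality. Annals of Mathematics 171, 295--341.
\item O'Donnell, R., Wright, J. 2012. A new point of NP-hardness for Unique Games. Proceedings of the 44th ACM Symposium on Theory of Computing, 289--306.
\item Ohbo, K., Tsurutani, M., Umezawa, M., Yamamoto, Y. 2005. Social welfare function for restricted individual preference domain. Pacific Journal of Optimization 1, 315--325.
\item Okumura, Y. 2024. Aggregating incomplete rankings. arXiv:2402.16309.
\item Shrivastava, A., Li, P. 2014. In defense of MinHash over SimHash. arXiv:1407.4416.
\end{description}

\end{document}
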